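# A Reciprocity Law for Subsampling Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling Markov chain Monte Carlo (MCMC) methods explore a posterior based on $n$ observations while reading only $b\ll n$ of them. We study how far they can move, for i.i.d. models, chains started in equilibrium, and data drawn from the prior predictive distribution. The answer is governed by the posterior at the *reciprocal sample size* $n^2/b$. Suppose that a small constant multiple of $n^2/b$ observations gives a posterior of Hellinger radius $r$, where $\sqrt b/n\ll r\le b/n$. Then every reversible sampler without a precomputed data summary moves $O(r)$. This holds for every dominated model, every proper prior, and every adaptive way of reading the data. A form of Firefly Monte Carlo gives a matching lower bound when the model splits into cells of nearly constant likelihood that $n^2/b$ observations identify. For approximately reversible samplers with a short stored summary, we prove under a $\chi^2$ condition an analogous upper bound with $n\log(n/b)$ in place of $n^2/b$, and we show that the logarithm cannot be improved.

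**Keywords:** Big Data; Markov Chain Monte Carlo; Lower Bounds; Posterior Contraction; Subsampling

## 1 Introduction

Many data sets are too large to be scanned at every step of a simulation, and many MCMC algorithms now read only part of the data in each iteration. The bootstrap Metropolis–Hastings (BMH) algorithm of Liang, Kim and Song (2016) is one of them. It averages the log-likelihoods of $k$ bootstrap samples of size $m$, and so approximates the posterior raised to the power $m/n$. Its convergence was studied under the conditions $m^2/n\to0$ and $m/k\to0$. The case $m/k\to\infty$ was left open.

Behind this lies a question about all subsampling methods: how much exploration can a given number of data reads buy? The ratio $m/k$ suggests an answer. It equals $m^2/(mk)$, the squared sample size of the target divided by the number of reads, so it has the units of a sample size. For the untempered posterior and $b$ reads, the same quantity is $n^2/b$.

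In this paper we show that this quantity does act as a sample size. Roughly, *a sampler that reads $b$ of $n$ observations can move only as far as $n^2/b$ observations would leave the parameter uncertain.* We treat i.i.d. models, start the chain in equilibrium, measure movement in Hellinger distance, and average over the prior predictive distribution. Theorem 1 gives the upper bound for reversible samplers that use no precomputed summary. It takes the form just stated for radii between $\sqrt b/n$ and $b/n$. It needs no smoothness, boundedness, identifiability or finite dimension, and it allows any rule for choosing observations. Theorem 2 gives a matching sampler under a local boundedness condition. Theorem 3 treats approximately reversible samplers with a stored summary, under a $\chi^2$ condition.

One consequence is a general "no free lunch" theorem. If the posterior contracts at an exact rate $n^{-\nu}$ with $\nu\le1/2$, then an exact sampler without a summary, reversible or not, needs order $n$ reads to produce an independent draw. If $\nu<1/2$ and the $\chi^2$ condition holds, even an approximate sampler needs order $n$ reads or a summary of order $n^{1-2\nu}$ bits.

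The literature contains approximate subsampling methods (Korattikara et al., 2014; Bardenet et al., 2017) and exact ones (Maclaurin and Adams, 2014; Bierkens et al., 2019; Zhang and De Sa, 2019; Zhang et al., 2020; Yuan and Wang, 2024). The closest lower bounds are those of Johndrow et al. (2020). Their general theorems need a fluctuation condition that must be checked for each model. For generalized linear models they obtain a cost of order at least $n/\log n$ for reversible chains. They allow real-valued control variates in fixed dimension, which we do not cover. Zhang et al. (2020) prove a worst-case lower bound on the batch size of stateless accept–reject rules, and Pillai et al. (2024) treat stochastic gradient Langevin dynamics. In contrast, Theorem 1 applies to each model and prior separately, including nonparametric and singular ones, and it gives the dependence on $b$. To our knowledge, the connection with the posterior at sample size $n^2/b$ is new.

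Section 2 defines the samplers. Section 3 proves the reciprocity law. Section 4 applies it to tempered posteriors and the ratio $m/k$. Section 5 treats approximate samplers, and Section 6 gives a short discussion.

## 2 Subsampling Samplers

Let $\{f_\theta:\theta\in\Theta\}$ be jointly measurable probability densities with respect to a $\sigma$-finite measure. The sample space and $\Theta$ are standard Borel, and $\Pi$ is a proper prior. Write $P_\theta w=\int wf_\theta$. Draw $\theta\sim\Pi$, and then draw $X=(X_1,\dots,X_n)$ i.i.d. from $f_\theta$. Given $X$, the variable $\theta$ is a posterior draw, so it can serve as the initial state of a chain in equilibrium. This joint view of parameter and data is that of Geweke (2004).

A *sampler* receives $\theta$ and an independent random seed $\omega$. It reads observations one at a time, choosing each index from what it has seen, and then stops and returns $\theta'$. Let $\tau$ be the number of distinct observations read. The sampler knows $n$, the model and the prior, and its computing time is unrestricted. It is

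- *exact* if $(\theta',X)$ has the same law as $(\theta,X)$;
- *reversible* if $(\theta',\theta,X)$ has the same law as $(\theta,\theta',X)$.

These conditions say that the posterior is invariant, or satisfies detailed balance, for almost every data set. Reversible samplers are exact. Let $\Delta$ be the total variation distance between the laws of $(\theta,\theta')$ and $(\theta',\theta)$. It is zero for a reversible sampler.

For densities $f$ and $g$, with $\|\cdot\|$ the $L^2$ norm, define

$$H(f,g)=\|\sqrt f-\sqrt g\|,\qquad H_+(f,g)=\|(\sqrt f-\sqrt g)_+\|,\qquad V(f,g)=\int(f-g)_+ .$$

Then $V\le H$ and $H^2(f,g)=H_+^2(f,g)+H_+^2(g,f)$. We write $H(\theta,\vartheta)$ for $H(f_\theta,f_\vartheta)$, and similarly for $H_+$ and $V$.

Let $\theta_N$ be a draw from the posterior based on $N$ i.i.d. observations from $f_\theta$. The spread of this posterior is described by

$$\alpha_N(r)=P\{H(\theta,\theta_N)>r\}.\tag{1}$$

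We next describe the sampler that attains our bound. It is a Gibbs form of Firefly Monte Carlo (Maclaurin and Adams, 2014), run inside a cell. A countable measurable partition $\{\Theta_c\}$ of $\Theta$ has *mesh* $\varepsilon$ if there are densities $f_c$ such that

$$(1-\varepsilon)f_c\le f_\theta\le f_c/(1-\varepsilon)\quad\text{a.e., for all }\theta\in\Theta_c.$$

Given $0<b\le n$, put $p=b/n$, $\varepsilon=p/3$ and $a=1-(1-\varepsilon)^2$, and take a partition of mesh $\varepsilon$.

**Algorithm 1**

1. Find the cell $\Theta_c$ that contains $\theta$. Read each observation independently with probability $p$.
2. Keep each observation read with probability $p^{-1}\{1-(1-a)f_c(X_i)/f_\theta(X_i)\}$. Let $I$ be the set of kept indices.
3. Draw $\theta'$ from the distribution on $\Theta_c$ proportional to $\Pi(d\vartheta)\prod_{i\in I}\{f_\vartheta(X_i)-(1-a)f_c(X_i)\}$.

The expression in braces in step 2 lies in $[\varepsilon,3\varepsilon]$, so that step is well defined. The joint density of $(\theta,X,I)$ is

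$$\Pi(d\theta)\prod_{i\in I}\{f_\theta(X_i)-(1-a)f_c(X_i)\}\prod_{i\notin I}(1-a)f_c(X_i).\tag{2}$$

Step 3 therefore draws from the law of $\theta$ given $(X,I,c)$. Hence Algorithm 1 is reversible, and $E\tau=b$.

We make three remarks on the definitions.

- Any fixed number of iterations of a chain is again a sampler. Our bounds therefore apply to whole runs, with $\tau$ the total number of distinct observations read.
- A velocity whose law does not depend on the data can be put in the seed. The position of the subsampled Zig-Zag process after a fixed time is then a reversible sampler, since time reversal only flips the velocity (Andrieu and Livingstone, 2021).
- Control variates, stored subsamples and data-dependent likelihood bounds are summaries of the data. They are excluded until Section 5.

## 3 The Reciprocity Law

We first prove the upper bound, then show that Algorithm 1 attains it, and finally express both results through contraction rates.

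### 3.1 An Upper Bound for Exact Samplers

Let $Z_1,\dots,Z_n$ be the observations in the order read, followed by the unread ones in index order. Each index is determined by $\theta$, $\omega$ and the earlier values. Hence the $Z_i$ are i.i.d. from $f_\theta$ given $(\theta,\omega)$. For an integer $b$, put $\mathcal F_b=\sigma(\theta,\omega,Z_1,\dots,Z_b)$. The event $\{\tau\le b\}$ belongs to $\mathcal F_b$, and on this event $\theta'$ is $\mathcal F_b$-measurable.

Thus the last $n-b$ observations are i.i.d. from $f_\theta$ given $\mathcal F_b$. Yet exactness requires $X$ to be i.i.d. from $f_{\theta'}$ given $\theta'$. The proof compares these two descriptions.

Lemma 1 shows that exactness alone controls the likelihood ratio along a cheap move. This is why no regularity condition will be needed. Put $j=\lfloor n/2\rfloor+1$ and

$$D(\theta,\vartheta)=\int f_\theta^{\,j}/f_\vartheta^{\,j-1},$$

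with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

**Lemma 1:** *If the sampler is exact and $1\le b\le n/100$, then $E[D(\theta,\theta');\ \tau\le b]\le e^{2b}$.*

**Proof:** Let $C_B$ be the number of observations in a measurable set $B$, and let $\varphi\ge0$ be measurable. Counting only $Z_{b+1},\dots,Z_n$ gives the inequality below, and exactness gives the equality:

$$\binom{n-b}{j}E\big[\varphi(\theta')P_\theta(B)^j;\ \tau\le b\big]\le E\Big[\varphi(\theta')\binom{C_B}{j}\Big]=\binom nj E\big[\varphi(\theta')P_{\theta'}(B)^j\big].$$

Let $\varphi$ increase to $P_{\theta'}(B)^{1-j}$, and sum over the sets of a finite partition. This gives

$$E\Big[\sum_B\frac{P_\theta(B)^j}{P_{\theta'}(B)^{j-1}};\ \tau\le b\Big]\le\prod_{i=0}^{j-1}\Big(1+\frac{b}{n-b-i}\Big)\le e^{2b},$$

because $j\le0.51n$ and $n-b-i\ge0.49n$. Now refine the partitions so that they generate the $\sigma$-field. Apply martingale convergence under $(P_\theta+P_{\theta'})/2$ and Fatou's lemma. The lower limit of the sums is then at least $D(\theta,\theta')$, and a second use of Fatou's lemma completes the proof. ∎

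Lemma 2 provides a test function that tolerates errors in Hellinger distance. Such tests go back to Le Cam (1973) and Birgé (1983); see also Baraud (2011). We need a nonnegative one. For densities $g,g'$, let $u_{g,g'}=(1-\sqrt{g'/g})_+$ where $g>0$, and let it be zero elsewhere.

**Lemma 2:** *The function $u=u_{g,g'}$ takes values in $[0,1]$, and*

$$\|u\sqrt{g'}\|\le\|u\sqrt g\|=H_+(g,g'),\qquad\int u(g-g')\ge H_+^2(g,g'),\qquad\int ug\le V(g,g').\tag{3}$$

*Moreover, if $|v|\le1$, $\|v\sqrt g\|\le\delta$ and $H(f,g)\le\delta/10$, then*

$$\int v^2f\le1.21\delta^2,\qquad\Big|\int v(f-g)\Big|\le0.21\delta^2.\tag{4}$$

**Proof:** We have $u\sqrt g=(\sqrt g-\sqrt{g'})_+$, and $g'<g$ wherever $u>0$. Together with $g-g'=(\sqrt g-\sqrt{g'})(\sqrt g+\sqrt{g'})$, this gives (3). Next, $\|v\sqrt f\|\le\|v\sqrt g\|+H(f,g)\le1.1\delta$. By Cauchy–Schwarz, $|\int v(f-g)|\le H(f,g)\,\|v(\sqrt f+\sqrt g)\|\le0.21\delta^2$. ∎

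For a bounded function $w\ge0$, define on $\{\tau\le b\}$

$$L(w)=\prod_{i=1}^b\frac{1+w(Z_i)}{1+P_\theta w},\qquad S_1(w)=L(w)\Big(\frac{1+P_\theta w}{1+P_{\theta'}w}\Big)^n,\qquad S_2(w)=\frac{e^{-bP_\theta w^2}}{L(w)}.$$

Set $S_1=S_2=0$ on $\{\tau>b\}$. The observations cancel in the product $S_1S_2$. Lemma 3 bounds the two factors from opposite ends of the move.

**Lemma 3:** *Let the sampler be exact. If $w$ is generated from $\theta'$ and independent randomness, then $ES_1(w)\le1$. If $w$ is generated from $\theta$ and independent randomness, then $ES_2(w)\le1$.*

**Proof:** In the first case, exactness shows that $\prod_{i\le n}\{1+w(X_i)\}/(1+P_{\theta'}w)^n$ has mean one. Restricting it to $\{\tau\le b\}$ and integrating out $Z_{b+1},\dots,Z_n$ gives $S_1(w)$.

In the second case, $Z_1,\dots,Z_b$ are i.i.d. from $f_\theta$ given $(\theta,w)$. For i.i.d. variables $U,U'\ge1$,

$$EU\cdot EU^{-1}=1+E\frac{(U-U')^2}{2UU'}\le1+\operatorname{Var}U.$$

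Taking $U=1+w(Z_1)$ gives $E[L(w)^{-1}\mid\theta,w]\le(1+P_\theta w^2)^b\le e^{bP_\theta w^2}$. ∎

Theorem 1 is the main result. When $r\le b/n$, the number $N_*$ in it lies between $n^2/(2b)$ and $n^2/b$.

**Theorem 1:** *Consider any model, prior and exact sampler as in Section 2. Let $b\ge1$ be an integer and let $r>0$, with $b+nr\le n/100$. Put $N_*=n^2/(b+nr)$. Then, for every integer $0\le N\le10^{-4}N_*$,*

$$P\{H(\theta,\theta')>20r\}\le4\alpha_N(r)+4P(\tau>b)+2\Delta+5e^{-N_*r^2/3}.\tag{5}$$

**Proof:** Write $H=H(\theta,\theta')$, $\eta=P(\tau>b)$ and $q=b/n+r$. Thus $N_*=n/q$, $1/n\le q\le1/100$ and $n\ge100$.

*Step 1: regularity of the move.* Let $G$ be the event that both $D(\theta,\theta')$ and $D(\theta',\theta)$ are at most $e^{3nq}$. Lemma 1, Markov's inequality and the definition of $\Delta$ give

$$P(G^c)\le2\eta+2e^{-nq}+\Delta.\tag{6}$$

On $G$ the two laws are mutually absolutely continuous. Put $R=f_\theta/f_{\theta'}$, so that $P_\theta R^{j-1}\le e^{3nq}$. Since $j-1\ge0.49n$, Jensen's inequality gives

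$$V(\theta,\theta')=P_\theta(1-1/R)_+\le P_\theta\log_+R\le\frac{\log(1+e^{3nq})}{j-1}\le8q.\tag{7}$$

Splitting at $R=4$ gives

$$\int\frac{(f_\theta-f_{\theta'})^2}{f_{\theta'}}\le9H^2+4^{2-j}e^{3nq}\le9H^2+4e^{-0.6n}.$$

We have $N\le n^2$ and $4n^2e^{-0.6n}\le10^{-3}$. Therefore, on $G$,

$$\Big(\int f_\theta^2/f_{\theta'}\Big)^N\le\exp(9NH^2+10^{-3}),\tag{8}$$

and the same bound holds with $\theta$ and $\theta'$ exchanged.

*Step 2: two synthetic samples.* After the sampler has stopped, draw independent samples $Y$ from $f_\theta$ and $Y'$ from $f_{\theta'}$, each of size $N$. Let $g$ and $g'$ be the densities of posterior draws based on $Y$ and on $Y'$, respectively. Both $\theta$ and $\theta'$ have law $\Pi$. So each of the events $H(f_\theta,g)>r$ and $H(f_{\theta'},g')>r$ has probability $\alpha_N(r)$.

Let $A$ be the event that $G$ occurs and

$$\tau\le b,\quad H>20r,\quad H_+(\theta,\theta')\ge H/\sqrt2,\quad H(f_\theta,g)\le r,\quad H(f_{\theta'},g')\le r.$$

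The event $G\cap\{H>20r\}$ is symmetric in $(\theta,\theta')$. The third condition holds for at least one of the two orderings. Hence

$$P(G,\ H>20r)\le\Delta+2\{\eta+2\alpha_N(r)+P(A)\}.\tag{9}$$

*Step 3: a long move makes $S_1S_2$ large.* Put $u=u_{g,g'}$, $\delta=H_+(g,g')$, $\lambda=1/(11q)$ and $w=\lambda u$. On $A$, the triangle inequality gives $\delta\ge H/\sqrt2-2r\ge0.6H\ge10r$. Lemma 2 and (7) then give

$$P_\theta u-P_{\theta'}u\ge\delta^2/2,\qquad P_\theta u^2\le1.21\delta^2,\qquad P_\theta u\le V(\theta,\theta')+3r\le11q.$$

In particular, $P_\theta w\le1$. Use $\log\{(1+x)/(1+y)\}\ge(x-y)/(1+x)$ and $b\lambda\le n/11$. On $A$ we obtain

$$\log\{S_1(w)S_2(w)\}\ge\frac{n\lambda\delta^2}{4}-1.21\,b\lambda^2\delta^2\ge0.14\,n\lambda\delta^2\ge0.0045\,N_*H^2.\tag{10}$$

*Step 4: change of measure.* The function $w$ depends on both ends of the move, but only through $Y$ and $Y'$. Put

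$$\Lambda_1=\prod_{i=1}^N\frac{f_{\theta'}(Y_i)}{f_\theta(Y_i)},\qquad\Lambda_2=\prod_{i=1}^N\frac{f_\theta(Y_i')}{f_{\theta'}(Y_i')}.$$

Then $E[S_1(w)\Lambda_1]$ is at most the mean of $S_1(w)$ when both samples are drawn from $f_{\theta'}$. This is at most one by Lemma 3. In the same way, drawing both samples from $f_\theta$ shows that $E[S_2(w)\Lambda_2]\le1$.

Let $S_3=(\Lambda_1\Lambda_2)^{-1}e^{-18NH^2}$ on $G$, and $S_3=0$ elsewhere. By (8), $ES_3\le1.01$. The geometric mean of $S_1\Lambda_1$, $S_2\Lambda_2$ and $S_3$ therefore has expectation at most $1.01$. By (10), the logarithm of their product on $A$ is at least

$$(0.0045-0.0018)N_*H^2\ge N_*r^2.$$

Markov's inequality gives $P(A)\le1.01e^{-N_*r^2/3}$. Combining this with (6) and (9), and noting that $nq\ge N_*r^2$, proves (5). ∎

### 3.2 Attainment of the Bound

The cells in Algorithm 1 reflect a restriction that all exact samplers face. Indeed, by Lemma 1, $P\{\tau\le b,\ D(\theta,\theta')>e^{3b}\}\le e^{-b}$. When $D(\theta,\theta')\le e^{3b}$, Markov's inequality gives $f_\theta\le e^{9b/n}f_{\theta'}$ outside a set of $P_\theta$-probability at most $e^{-b}$.

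By (2), the number $K=|I|$ of kept observations is Binomial$(n,a)$ and is independent of $\theta$. Given $\theta\in\Theta_c$ and $K$, the kept observations are i.i.d. with density

$$h_\theta=f_c+\frac{f_\theta-f_c}{a}\ \ge\ \frac{\varepsilon}{a}f_\theta\ \ge\ \frac{f_\theta}{2}.$$

So they come from a copy of the model magnified by the factor $1/a$. Lemma 4 shows that, for squared error, each is worth at most $2/a^2$ ordinary observations.

**Lemma 4:** *Fix a cell $\Theta_c$ and integers $K$ and $N\ge2K/a^2$. Let $G$ be a bounded symmetric statistic of $K$ observations, with values in a separable Hilbert space. There is a statistic $\tilde G$ of $N$ observations with the following property. For every $\theta\in\Theta_c$, $\tilde G$ under $f_\theta$ has the same mean as $G$ under $h_\theta$, and no larger variance.*

**Proof:** Let $Q_\theta$ denote integration against $h_\theta$. Define the operator $Tu=\{u-(1-a)\int uf_c\}/a$, which does not depend on $\theta$. It satisfies

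$$P_\theta T=Q_\theta,\qquad(\mathrm{Id}-P_\theta)T=a^{-1}(\mathrm{Id}-P_\theta)(\mathrm{Id}-Q_\theta).\tag{11}$$

Let $\tilde G$ be the $U$-statistic of degree $K$ with kernel $T^{\otimes K}G$. The means agree by the first identity in (11).

Let $G_i=\{(\mathrm{Id}-Q_\theta)^{\otimes i}\otimes Q_\theta^{\otimes(K-i)}\}G$ be the $i$th Hoeffding projection of $G$. By (11), the $i$th projection of $T^{\otimes K}G$ under $P_\theta$ is $\tilde G_i=a^{-i}(\mathrm{Id}-P_\theta)^{\otimes i}G_i$. Since $\mathrm{Id}-P_\theta$ is a contraction on $L^2(P_\theta)$ and $f_\theta\le2h_\theta$,

$$P_\theta^{\otimes i}\|\tilde G_i\|^2\le(2/a^2)^i\,Q_\theta^{\otimes i}\|G_i\|^2.$$

Hoeffding's variance formula (Lee, 1990), applied to each coordinate, and the bound $\binom Ki/\binom Ni\le(K/N)^i$ now give

$$\operatorname{Var}\tilde G=\sum_{i=1}^K\binom Ki^2\binom Ni^{-1}P_\theta^{\otimes i}\|\tilde G_i\|^2\le\sum_{i=1}^K\binom KiQ_\theta^{\otimes i}\|G_i\|^2=\operatorname{Var}G.\qquad∎$$

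Let $\kappa_N$ be the probability that $\theta$ and $\theta_N$ lie in different cells. Theorem 2 is a converse to Theorem 1 when $\kappa_N$ is small.

**Theorem 2:** *Suppose that a partition of mesh $b/(3n)$ exists. For every integer $N\ge12n^2/b$, every $r>0$ and every $0<\gamma<1$, Algorithm 1 satisfies*

$$P\{H(\theta,\theta')>\gamma r\}\ge\alpha_N(r)-2\gamma-\kappa_N-e^{-b/9}.\tag{12}$$

**Proof:** Put $\psi=1-\exp\{-H^2/(\gamma r^2)\}$. The Gaussian kernel on a Hilbert space is positive definite (Schoenberg, 1938). Hence $\psi(\theta,\vartheta)=\|\Phi(\theta)-\Phi(\vartheta)\|^2$ for a bounded map $\Phi$ into a separable Hilbert space.

Given the cell and the kept observations, $\theta$ and $\theta'$ are i.i.d. So $E\psi(\theta,\theta')$ is twice the Bayes risk for estimating $\Phi(\theta)$ from this information. By Chernoff's bound, $K\le2an$ with probability at least $1-e^{-b/9}$, and in that case $2K/a^2\le4n/\varepsilon\le N$. Apply Lemma 4 to the Bayes estimator for each such $K$ and each cell. With $Y$ a sample of size $N$ from $f_\theta$, we obtain

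$$E\psi(\theta,\theta')\ge(1-e^{-b/9})\cdot2E\big\|\Phi(\theta)-E[\Phi(\theta)\mid c,Y]\big\|^2.$$

Let $\Pi_Y$ be the posterior given $Y$. The last factor, including the 2, equals

$$E\sum_{c:\,\Pi_Y(\Theta_c)>0}\frac{1}{\Pi_Y(\Theta_c)}\iint_{\Theta_c\times\Theta_c}\psi\,d\Pi_Y\,d\Pi_Y\ \ge\ E\psi(\theta,\theta_N)-\kappa_N.$$

Finally, $E\psi(\theta,\theta')\le P\{H(\theta,\theta')>\gamma r\}+\gamma$, while $E\psi(\theta,\theta_N)\ge(1-e^{-1/\gamma})\alpha_N(r)\ge\alpha_N(r)-\gamma$. ∎

The term $\kappa_N$ tends to zero in two broad situations.

- Suppose that the model is separable for the distance $\operatorname{ess\,sup}|\log(f_\theta/f_\vartheta)|$. Then partitions of every mesh exist, with the cell determined by $P_\theta$. An infinite sample determines $P_\theta$, so $\kappa_N\to0$ for each fixed partition by martingale convergence. The same then holds when $b/n\to0$ slowly enough. This covers the neural network classifier of Liang et al. (2016) with bounded inputs, including its prior on network structures.
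- Suppose that $\Theta\subset\mathbb R^d$, that $\log f_\theta(x)$ is Lipschitz in $\theta$ uniformly in $x$, and that $|\theta-\theta_N|=O_P(N^{-1/2})$. Use a randomly shifted grid with side of order $b/n$. The mean of $\kappa_N$ over the shifts is at most $E\min\{1,Cn|\theta-\theta_N|/b\}$. For $N\ge12n^2/b$, this tends to zero whenever $b\to\infty$.

### 3.3 Contraction Rates and the Cost of an Independent Draw

Say that the posterior has *exact rate* $N^{-\nu}$ if $N^\nu H(\theta,\theta_N)$ and its reciprocal are both bounded in probability. Say that a sequence of samplers *mixes* if the law of $(\theta,\theta',X)$ is within $o(1)$ in total variation of the law under which $\theta'$ is a posterior draw independent of $\theta$ given $X$.

**Corollary 1:** *Fix a model and prior with exact rate $N^{-\nu}$, where $0<\nu\le1/2$. In (i) and (ii), let $b\to\infty$ with $n^{(1-2\nu)/(1-\nu)}\le b=o(n)$.*

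*(i) Every sequence of reversible samplers with $E\tau\le b$ satisfies $H(\theta,\theta')=O_P\{(b/n^2)^\nu\}$.*

*(ii) If there are partitions of mesh $b/(3n)$ with $\kappa_N\to0$ at $N=\lceil12n^2/b\rceil$, then the move of Algorithm 1 has exact order $(b/n^2)^\nu$ in probability.*

*(iii) Every sequence of exact samplers that mixes, reversible or not, satisfies $\liminf E\tau/n>0$.*

**Proof:** (i) Fix $C\ge1$ and apply Theorem 1 with budget $\lceil Cb\rceil$, radius $r=C(b/n^2)^\nu$ and $N=\lfloor10^{-4}N_*\rfloor$. The lower bound on $b$ gives $nr\le Cb$, so $N_*\ge n^2/(3Cb)$. Hence $rN_*^\nu\ge C^{1-\nu}/3$ and $N_*r^2\ge C/3$. Also $P(\tau>Cb)\le1/C$. Let $n\to\infty$ and then $C\to\infty$.

(ii) The upper bound is (i). For the lower bound, take $r=\gamma(b/n^2)^\nu$ in (12). Let $n\to\infty$ and then $\gamma\to0$.

(iii) Suppose not. Along a subsequence there are integers $b=o(n)$, $b\ge1$, with $P(\tau>b)\to0$. Mixing gives $\Delta\to0$. Take $r=\gamma n^{-\nu}$ and $N=\lfloor10^{-4}N_*\rfloor$. Then $N/n\to\infty$, so the right side of (5) tends to zero. The left side is $\alpha_n(20r)+o(1)$, which eventually exceeds $1/2$ if $\gamma$ is small. This is a contradiction. ∎

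Under the conditions of (ii), reading a fraction $p$ of the data thus buys a move of order $p^\nu$ posterior radii, and no reversible sampler obtains more.

## 4 Tempered Posteriors and the Ratio m/k

We now return to the regime of Liang et al. (2016). Let the data be i.i.d. from any law $P$, and let $m,k\ge1$ with $m^2/n\to0$. Let $\ell_\theta$ be the log-likelihood of one observation relative to a fixed reference, and assume $|\ell_\theta|\le B$. The initial state $\theta$ is drawn from the target

$$\pi_m(d\theta\mid X)\propto\Pi(d\theta)\exp\Big\{\frac mn\sum_{i=1}^n\ell_\theta(X_i)\Big\}.$$

Let $\rho(\theta,\vartheta)$ be the standard deviation of $\ell_\theta-\ell_\vartheta$ under $P$, and assume that $\Theta$ is totally bounded for $\rho$.

Corollary 2 shows that $m/k$ decides whether $mk$ reads allow global moves. It concerns exact samplers with the budget of BMH, and not the bias of BMH itself. Part (ii) is close to the batch-size condition of Zhang and De Sa (2019).

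**Corollary 2:** *Under these assumptions the following hold.*

*(i) If $m/k\to\infty$, then $\rho(\theta,\theta')\to0$ in probability for every sequence of $\pi_m$-reversible samplers with $E\tau\le mk$.*

*(ii) If $m/k\to0$ and $mk\le n$, there are $\pi_m$-reversible samplers with $E\tau=mk$ for which $\theta$ and $\theta'$ are asymptotically independent in total variation.*

**Proof:** Put $\beta=m/n$. The target is the ordinary posterior for the densities $q_\theta=e^{\beta\ell_\theta}/Pe^{\beta\ell_\theta}$, taken with respect to $P$, and the prior proportional to $(Pe^{\beta\ell_\theta})^n\Pi(d\theta)$. We have $|\log q_\theta|\le2B\beta$ and $n\beta^2\to0$. So the prior predictive law of this model is within $o(1)$ of $P^{\otimes n}$ in total variation, and we may work in this model.

Let $e$ be $\ell_\theta-\ell_\vartheta$ centered under $P$. Then

$$\log(q_\theta/q_\vartheta)=\beta e-\log P(q_\vartheta\exp(\beta e)),$$

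and the last term is $O\{\beta\rho(\theta,\vartheta)\}$. Hence $H(q_\theta,q_\vartheta)$, $\|q_\theta-q_\vartheta\|$ and $\beta\rho(\theta,\vartheta)$ agree up to constants depending on $B$.

(i) Fix $t>0$, and take $b=\lceil m\sqrt{mk}\,\rceil$, $r=\beta t$ and $N=\lfloor10^{-4}N_*\rfloor$. Then $P(\tau>b)\to0$ and $b+nr=o(m^2)$, so $N\beta^2\to\infty$.

Choose a $\rho$-net of radius $t'$ and size $J$. From $N$ observations, estimate the projection of $q_\theta$ on the span of the net's densities, using sample means in an orthonormal basis. The mean squared error is $O(\beta^2t'^2+J/N)$, and $E\|q_\theta-q_{\theta_N}\|^2$ is at most twice this. Since $t'$ is arbitrary, $\alpha_N(r)\to0$. Also $N_*r^2\to\infty$, so Theorem 1 gives $P\{H(q_\theta,q_{\theta'})>20\beta t\}\to0$.

(ii) Use Algorithm 1 with $b=mk$, a single cell and $f_c=1$. The mesh condition holds once $k\ge6B$. There are $O_P(mk)$ kept observations, each with density $1+O(1/k)$ uniformly in $\theta$. Their joint law is within $O(\sqrt{m/k})$ in total variation of a law that does not depend on $\theta$. The output depends on $\theta$ only through them. ∎

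## 5 Approximate Samplers and Stored Summaries

The proof of Theorem 1 uses exactness on very unlikely data sets. An approximate sampler may ignore these, and a stored summary may rule them out. We show that a weaker law survives.

### 5.1 A Logarithmic Law

Suppose that the sampler also receives a summary $z\in\{0,1\}^s$, which may be any measurable function of $(\theta,X,\omega)$. We no longer assume exactness. Let $\Delta^*$ be the total variation distance between the laws of $(\theta,\theta',X)$ and $(\theta',\theta,X)$. We assume the following condition:

(A) There is $M\ge1$ such that $\int f_\theta^2/f_\vartheta\le\exp\{MH^2(\theta,\vartheta)\}$ for all $\theta,\vartheta$.

It holds with $M=(1+\sqrt R)^2$ if all likelihood ratios are at most $R$. It also holds for Gaussian regression with a fixed noise variance and uniformly bounded regression functions.

**Theorem 3:** *Assume (A). Let $b$ and $N$ be integers with $1\le b\le e^{-10}n$ and $0\le N\le n\log(n/b)/(50M)$. Every sampler with an $s$-bit summary satisfies, for all $r>0$,*

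$$P\{H(\theta,\theta')>20r\}\le2\alpha_N(r)+2P(\tau>b)+2\Delta^*+2^{s+2}e^{-nr^2}.\tag{13}$$

**Proof:** Construct $Y,Y',g,g'$ and $\Lambda_2$ as in the proof of Theorem 1, and write $H=H(\theta,\theta')$. Put

$$\delta=H(g,g'),\qquad v=u_{g,g'}-u_{g',g},\qquad T=\sum_{i=1}^n\Big\{v(X_i)-\frac12\int v\,(g+g')\Big\}.$$

Let $F$ be the event that $H>20r$, $H(f_\theta,g)\le r$ and $H(f_{\theta'},g')\le r$. Exchanging primed and unprimed variables preserves $F$ and changes the sign of $T$. Hence $P(F)\le2P(F,T\le0)+\Delta^*$. The law of $\theta'$ is within $\Delta^*$ of $\Pi$, so

$$P(H>20r)\le2\alpha_N(r)+2\Delta^*+2P(\tau>b)+2P(F,\ T\le0,\ \tau\le b).$$

The actual run coincides with one of the $2^s$ runs in which $z$ is held constant. It therefore suffices to bound the last probability by $2e^{-nr^2}$ for a sampler without a summary.

On $F$ we have $\delta\ge0.9H\ge18r$. The two terms of $v$ have disjoint supports, so (3) gives $|v|\le1$, $\|v\sqrt g\|\le\delta$ and $\int v(g-g')\ge\delta^2$. By (4),

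$$P_\theta v^2\le1.21\delta^2,\qquad P_\theta v-\frac12\int v(g+g')\ge\frac{\delta^2}{4}.$$

Put $\xi_i=P_\theta v-v(Z_i)$, which is at most 2. If $T\le0$, then $\sum_{i>b}\xi_i$ or $\sum_{i\le b}\xi_i$ is at least $n\delta^2/8$.

For the first sum, condition on $\mathcal F_b$, $g$ and $g'$. On $F\cap\{\tau\le b\}$, Bernstein's inequality bounds the conditional probability by $e^{-n\delta^2/166}\le e^{-nr^2}$.

For the second sum, put $\lambda=\frac12\log(n/b)\ge5$ and

$$S=\exp\Big\{\lambda\sum_{i\le b}\xi_i-\frac n4P_\theta v^2\Big\}.$$

A centered variable $\xi\le2$ satisfies $\log Ee^{\lambda\xi}\le e^{2\lambda}E\xi^2/4$. So $S$ has mean at most one when both synthetic samples are drawn from $f_\theta$. Hence $E[S\Lambda_2;\tau\le b]\le1$. Condition (A) gives $E[\Lambda_2^{-1}e^{-MNH^2};\tau\le b]\le1$. On the event in question, the logarithm of the product of these two variables is at least

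$$n\delta^2\Big(\frac\lambda8-0.31\Big)-MNH^2\ge(0.05-0.04)\,n\lambda H^2\ge20nr^2.$$

Markov's inequality for their geometric mean bounds the probability by $e^{-10nr^2}$. ∎

**Corollary 3:** *Assume (A) and an exact rate $N^{-\nu}$ with $0<\nu<1/2$. If a sequence of samplers mixes and uses $s=o(n^{1-2\nu})$ bits, then $\liminf E\tau/n>0$.*

**Proof:** Repeat the proof of Corollary 1(iii) with (13) and the largest admissible $N$. Mixing gives $\Delta^*\to0$, and $b=o(n)$ gives $N/n\to\infty$. With $r=\gamma n^{-\nu}$, the last term of (13) tends to zero. ∎

### 5.2 Sharpness of the Logarithm

Fix $0<p\le1/2$. Let the sample space and $\Theta$ both be $\{1,\dots,d\}$, with the uniform prior, and put

$$f_\theta(x)=\frac{1+\mathbf 1\{x=\theta\}}{d+1},\qquad n=\Big\lfloor\frac{d\log d}{8\log(1+1/p)}\Big\rfloor.$$

Condition (A) holds with $M=6$. All distinct parameters are at the same distance $H_0$, and $nH_0^2\to\infty$ as $d\to\infty$.

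**Proposition 1:** *As $d\to\infty$, there are samplers without a summary, with $\tau\sim\mathrm{Binomial}(n,p)$, that mix and satisfy $P(\theta'\ne\theta)\to1$. Yet $P(\theta_N\ne\theta)\to0$ for a sample size $N\sim160\,n\log(1+1/p)$.*

**Proof:** Take $N=\lceil20d\log d\rceil$. By Chernoff's bound, a given symbol other than $\theta$ occurs at least $1.5N/(d+1)$ times with probability at most $d^{-2+o(1)}$. The symbol $\theta$ does so with probability tending to one. So the most frequent symbol equals $\theta$ with probability tending to one. It equals $\theta_N$ with the same probability, which proves the last claim.

The sampler reads each observation independently with probability $p$. Let $C_x$ be the number of times it sees the symbol $x$. It returns $x$ with probability $w_x/W$, where $w_x=(1+1/p)^{C_x}$ and $W=\sum_xw_x$.

If $x$ occurs $n_x$ times in the full data, then $E[w_x\mid X]=2^{n_x}$, which is proportional to the posterior. Put $\bar W=E[W\mid X]$. The total variation error given $X$ is at most

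$$\tfrac12E\big[\,|1-W/\bar W|\ \big|\ X\big]=E\big[(1-W/\bar W)_+\mid X\big].\tag{14}$$

Condition on $\theta$, and put $\lambda=n/(d+1)\to\infty$. For $x\ne\theta$, the mean of $w_x$ is $\mu=\{1+1/(d+1)\}^n\ge1$. Under the law weighted by $w_x/\mu$, the count $C_x$ is binomial with mean at most $1.5\lambda$. Hence $E[w_x;C_x>2\lambda]=o(\mu)$.

Cap each $w_x$ at $(1+1/p)^{2\lambda}$, which is at most $d^{1/4}$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the sum of the capped weights has variance at most $d^{3/2}$. Also $Ew_\theta\le\mu e^\lambda\le\mu d^{1/8}$. Therefore $W/(d\mu)\to1$ in $L^1$, and $w_\theta/W\to0$ in probability. Taking conditional expectations gives $\bar W/(d\mu)\to1$ in $L^1$. So the mean of (14) tends to zero. ∎

Take $b=\lceil2pn\rceil$ and $r=H_0/21$, with the $N$ of Proposition 1. The left side of (13) tends to one and its right side to zero. So the range of $N$ in Theorem 3 is optimal up to a constant factor. For small $p$, Theorem 1 shows in contrast that every reversible sampler with this budget and no summary stays at $\theta$ with probability tending to one.

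## 6 Discussion

We have related the movement of a subsampling sampler to a statistical quantity, the spread of the posterior at a larger sample size. For reversible samplers without a summary that size is $n^2/b$, in the range of radii stated above. The upper bound needs no regularity of the model, so a known posterior contraction rate becomes a limit on computation. For the tempered target of BMH the corresponding size is $m/k$.

Several limitations remain. Theorems 1 and 2 use sample sizes that differ by a large constant factor, which we have not tried to reduce. We count data reads only, and step 3 of Algorithm 1 may itself be expensive. For nonreversible samplers, Theorem 1 bounds the cost of mixing, but it says little about a single move with large $\Delta$. Theorem 3 is informative only when $nr^2$ is large compared with $s+1$. It therefore does not conflict with the success of control variates in low dimensions. Whether the logarithmic law is attained in wide classes of models, and what replaces it for dependent data, are open questions.
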